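# The Exact Cost of Attacking Thompson Sampling Without Seeing Its Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who sees the chosen arm before corrupting its reward can hijack Thompson sampling at cost $\widehat O(\sqrt{\log T})$, uniformly over time (Zuo, 2024). We determine the cost when the adversary must commit to each corruption just before the arm is drawn. Let $\Delta$ be the smallest margin by which another arm beats the target. If no arm ties with the target, the optimal cost is $(2/\Delta)\log T$. The constant is exact and does not depend on the number of arms. A tied arm is harder to suppress than any better arm, and raises the optimal cost to $(\log T)^{2+o(1)}$. Without ties, we also find the optimal expected cost, which has order $\log T/\sqrt{\log\log T}$, together with its constant.

## 1 INTRODUCTION

In a reward-poisoning attack on a stochastic bandit, an adversary alters the observed rewards so that the learner pulls a target arm in all but $o(T)$ rounds (Jun et al., 2018). Zuo (2024) showed that UCB and Thompson sampling can both be hijacked at cost $\widehat O(\sqrt{\log T})$, where $\widehat O$ hides $\log\log T$ factors. These attacks work for all $T$ at once, and they nearly match a lower bound of $\Omega(\sqrt{\log T})$. By this measure the two algorithms are equally fragile.

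That adversary is *strong*: it acts after seeing the chosen arm. A *weak* adversary commits first, and pays whether or not the corrupted arm is pulled (Lykouris et al., 2018). The distinction is immaterial against UCB, whose next arm can be predicted. Thompson sampling is randomized, although its randomness was not designed as a defense. How much protection does that randomness give?

For a known horizon it gives essentially none, since one corruption per arm at the start is enough. We show that the answer changes when the attack has to last indefinitely. Every corruption eventually wears off. A weak adversary can afford to renew it only when the next pull of the suppressed arm has become predictable, and by then the arm has collected many honest samples. These samples dilute the next corruption.

### 1.1 Contributions

Let $K$ be the target arm, $\Delta_a=\mu_a-\mu_K$, and $C(T)$ the cumulative cost. Call an arm $a\ne K$ *better*, *tied* or *worse* according to the sign of $\Delta_a$. When a better arm exists, put
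$$\Delta=\min_{a:\Delta_a>0}\Delta_a,\qquad \Lambda=\sum_{a:\Delta_a>0}\frac2{\Delta_a},\qquad h(T)=\frac{\log T}{\sqrt{\log\log T}} .$$

- Section 2 defines the model.
- Section 3 treats instances without ties. It gives a weak attack that knows nothing about the instance, succeeds almost surely, and has $\limsup C(T)/\log T\le 2/\Delta$. A randomized version has expected cost at most $(1+\varepsilon)\sqrt e\,\Lambda\,h(T)$ for large $T$.
- Section 4 gives an attack of cost $(\log T)^{2+o(1)}$ on every instance.
- Section 5 proves that the constant $2/\Delta$, the constant $\sqrt e\,\Lambda$, and the exponent $2$ for ties are all optimal. The best lower bound we know of from earlier work is the $\Omega(\sqrt{\log T})$ inherited from the strong model.

The dependence on the instance differs from that in the known strong attacks. Their cost bounds increase with the gaps and with $K$. Here a larger gap makes an arm *cheaper* to suppress, and the almost-sure cost is determined by the closest better arm alone.

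### 1.2 Related Works

Jun et al. (2018) and Liu and Shroff (2019) gave the first strong attacks. The closest work to ours is Zuo (2024), from which we take the learner, the unbounded corruptions, and the requirement of uniformity over time. The idea of using rare, rapidly growing corruptions also comes from that paper. Rangi et al. (2022) prove a logarithmic lower bound for UCB in the different setting of bounded rewards. Xu et al. (2021) attack Thompson sampling without observing its actions at all, by corrupting an initial block of rounds tuned to the horizon. Zeng et al. (2026) study offline attacks on warm-started learners.

The weak model has mostly been used to design robust learners (Lykouris et al., 2018; Gupta et al., 2019; Zimmert and Seldin, 2021; Jin and Zhou, 2026). Wang et al. (2024) separate the regret attainable in the two models, and Xu et al. (2024) modify Thompson sampling to resist strong attacks. Our question concerns the unmodified algorithm. Our lower bounds use the observation of Lykouris et al. that corruption aimed at an unlikely choice mostly misses.

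Growing schedules and random offsets are classical tools in online search and bidding (Kao et al., 1996; Chrobak and Kenyon-Mathieu, 2006). The recurrences that finish the proofs of Theorems 4 and 6 resemble the lower-bound recurrence for online bidding.

## 2 PRELIMINARIES

There are $K\ge2$ arms. The successive pre-attack rewards of arm $a$ are i.i.d. and $\sigma^2$-subgaussian with mean $\mu_a$. Let $N_a(t)$ be the number of pulls of $a$ before round $t$, and $\hat\mu_a(t)$ their post-attack mean. The learner is Gaussian Thompson sampling as specified in Zuo (2024). It pulls each arm once in rounds $1,\dots,K$, and the adversary may corrupt these rounds too.

> **Algorithm 1: Thompson sampling under a weak attack.** In each round $t>K$:
> 1. The adversary chooses $\alpha_t\in\mathbb R^K$ and pays $\|\alpha_t\|_\infty$.
> 2. The learner draws independent standard Gaussians $Z_{t,a}$. It pulls the arm $a_t$ maximizing $\nu_a(t)=\hat\mu_a(t)+Z_{t,a}/\sqrt{N_a(t)}$.
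> 3. The learner observes the reward of $a_t$ minus $\alpha_{t,a_t}$.

The cost is $C(T)=\sum_{t\le T}\|\alpha_t\|_\infty$. The attack *succeeds* on the event $\mathcal S=\{N_K(T)/T\to1\}$.

Let $\mathcal F_t$ be the information available in step 1. It includes the past and the adversary's private randomness, and is independent of $Z_t$. In the lower bounds the adversary may also know the reward distributions and the current rewards of all arms. Our attacks do not look at current rewards.

Let $A_a(t)=\sum_{s<t:\,a_s=a}\alpha_{s,a}$ be the corruption that has reached arm $a$. Let $W_a(n)$ be the centered sum of its first $n$ pre-attack rewards. Then
$$\hat\mu_a(t)=\mu_a+\frac{W_a(N_a(t))-A_a(t)}{N_a(t)}.\tag{1}$$

Write $p_a(t)=\Pr[a_t=a\mid\mathcal F_t]$, and let $Q$ be the standard Gaussian upper tail. For $t>K$ and $b\ne a$,
$$p_a\ge 2^{1-K}\,Q\Big(\sqrt{N_a}\,\big(\max_i\hat\mu_i-\hat\mu_a\big)\Big),\tag{2}$$
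$$p_a\le Q\Big(\frac{\hat\mu_b-\hat\mu_a}{\sqrt{1/N_a+1/N_b}}\Big).\tag{3}$$
For (2), require that $\nu_a>\max_i\hat\mu_i$ and that all other $Z_{t,i}$ are negative. For (3), note that pulling $a$ requires $\nu_a\ge\nu_b$. We use $c_0e^{-z^2}\le Q(z)\le e^{-z^2/2}$ for $z\ge0$, with $c_0>0$ absolute, and $\log Q(z)\sim-z^2/2$ as $z\to\infty$.

The instance is fixed throughout. In almost-sure statements, implied constants and the meaning of "large" may depend on the sample path.

### 2.1 Almost-Sure Estimates

**Lemma 1.** *Each of the following holds almost surely.*

*(a) $|W_a(n)|=O(\sqrt{n\log\log n})$ and $|Z_{t,a}|\le(1+o(1))\sqrt{2\log t}$.*

*(b) For any sequence of events $E_t\in\mathcal F_{t+1}$,*
$$\sum_{t\le T}\Pr[E_t\mid\mathcal F_t]=(1+o(1))\sum_{t\le T}\mathbf 1_{E_t}+O(1).$$

*(c) For nonnegative $\mathcal F_{t+1}$-measurable $Y_t$, if $\sum_t\mathbb E[Y_t\mid\mathcal F_t]<\infty$ then $\sum_tY_t<\infty$.*

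Part (a) follows from the law of the iterated logarithm and the Borel–Cantelli lemma. Part (b) is Lévy's extension of that lemma (Williams, 1991, §12.15). For (c), stop just before the sum of conditional means exceeds a constant, and take expectations.

## 3 ATTACK STRATEGY WITHOUT TIES

Put $m=K-1$. A *schedule with ratio $\kappa>0$* is a positive nondecreasing sequence $(L_j)_{j\ge0}$ such that
$$L_{j+1}/L_j\to\infty,\qquad L_{j-m}L_{j+m}/L_j^2\to\kappa .$$

> **Algorithm 2: Staggered attack.** In each round $t>K$, for each $a\ne K$:
> 1. *Flag* $a$ if $\hat\mu_a(t)\ge\hat\mu_K(t)+N_a(t)^{-1/3}$.
> 2. If $a$ is flagged, let its *slot* be the least $j\ge1$ with $j\equiv a\pmod m$ and $\sqrt{L_{j-1}L_j}\ge N_a(t)+\log t$. Set
> $$\alpha_{t,a}=\sqrt{2N_a(t)L_j}-A_a(t).$$
>
> All other corruptions are zero.

A *hit* is a pull of a flagged arm. The adversary lets an arm overtake the target, so that its next pull is nearly certain. It then suppresses the arm until $\log t\approx L_j$. Different arms use different slots, so their large payments occur far apart.

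**Theorem 1.** *Suppose there is a better arm and no tied arm. Almost surely, Algorithm 2 with $L_j=j!$ allows only $O(\log T)$ non-target pulls, and*
$$\limsup_{T\to\infty}\frac{C(T)}{\log T}\le\frac2\Delta .$$

*Proof Sketch.* An arm with $n$ pulls and corruption $A\gg n$ is next pulled when $\log t\approx A^2/(2n)$. It overtakes the target after about $A/\Delta_a$ pulls. The payment $D_j$ made at $\log t\approx L_j$ therefore satisfies $D_j^2\approx2D_{j-m}L_{j+m}/\Delta_a$. This recurrence forces $D_j\sim2\kappa L_j/\Delta_a$, although the adversary never estimates $\Delta_a$. The factorial schedule has $\kappa=1$. Appendix A gives the full proof.

A random offset in the schedule lowers the expected cost at a given time.

**Theorem 2.** *Suppose there is a better arm and no tied arm. For all $\varepsilon,\delta>0$ there is a weak attack with $\Pr[\mathcal S]\ge1-\delta$ and*
$$\limsup_{T\to\infty}\frac{\mathbb E\,C(T)}{h(T)}\le(1+\varepsilon)\sqrt e\,\Lambda .$$

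This attack is Algorithm 2 with $L_j=\exp((j+U)^2/(4m^2))$, where $U$ is uniform on $[0,m]$. It also uses a spending cap, which depends on the instance.

## 4 ATTACK STRATEGY WITH TIES

A tied arm has no drift to carry it above the target, so it must be flagged earlier. Let $w(n)=(\log n)^{1/3}/\sqrt n$.

> **Algorithm 3: Attack for arbitrary instances.** In each round $t>K$, flag every $a\ne K$ with
> $$\hat\mu_a(t)\ge\hat\mu_K(t)-w(N_a(t))-w(N_K(t)).$$
> For each flagged arm set $\alpha_{t,a}=N_a(t)\log N_a(t)-A_a(t)$. All other corruptions are zero.

**Theorem 3.** *On every instance, Algorithm 3 almost surely succeeds and has $C(T)\le(\log T)^{2+o(1)}$.*

*Proof Sketch.* A hit made at $n$ pulls lasts at least until $\log t=n$. The corruption falls to the level of the sampling noise within $n^{2+o(1)}$ pulls, so the next hit costs at most $n^{2+o(1)}$. Few attempts are needed to land it. Appendix B gives the full proof.

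## 5 LOWER BOUNDS ON ATTACK COST

The next three theorems hold for every weak adversary. It may be randomized, use corruptions of either sign, and corrupt the target.

**Theorem 4 (Almost-Sure Cost).** *If there is a better arm, then almost surely on $\mathcal S$,*
$$\limsup_{T\to\infty}\frac{C(T)}{\log T}\ge\frac2\Delta .$$

**Theorem 5 (Expected Cost).** *If there is a better arm, then*
$$\limsup_{T\to\infty}\frac{\mathbb E\,C(T)}{h(T)}\ge\Pr[\mathcal S]\,\sqrt e\,\Lambda .$$

**Theorem 6 (Ties).** *If there is a tied arm, then almost surely on $\mathcal S$,*
$$\limsup_{T\to\infty}\frac{\log C(T)}{\log\log T}\ge2 .$$

*Proof Sketch.* With a polylogarithmic budget, only a bounded amount of corruption ever lands in rounds where the arm is unlikely to be pulled. Before raising the corruption from $x_{j-1}$ to $x_j$, the adversary must therefore allow about $x_{j-1}/\Delta$ pulls. The new level wears off by $\log t\approx\Delta x_j^2/(2x_{j-1})$. A budget of $c\log t$ then gives
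$$\frac{x_{j+1}}{x_j}\lesssim\frac{c\Delta}2\cdot\frac{x_j}{x_{j-1}} .$$
If $c<2/\Delta$, these ratios tend to zero, although the levels must keep increasing. Theorem 5 averages the same constraint over time. For a tied arm, about $x_{j-1}^2$ pulls are needed in place of $x_{j-1}/\Delta$. Appendix C gives the full proofs.

**Remark.** These bounds depend on uniformity over time. If $T$ is known, subtract $2\sqrt{\log T}$ from the first reward of each non-target arm. With probability $1-o(1)$, all $Z_{t,a}$ with $t\le T$ are below $1.5\sqrt{\log T}$. The infimum of the target's samples is bounded in probability while it is the only arm being pulled. So, with probability $1-o(1)$, no other arm is pulled again before $T$.

## 6 CONCLUSION

Hiding one draw from a persistent adversary raises the cost of hijacking Thompson sampling from $\widehat O(\sqrt{\log T})$ to $(2/\Delta)\log T$, and to $(\log T)^{2+o(1)}$ if an arm ties with the target. UCB gains nothing from the same restriction. For two unit-variance Gaussian arms, the cost $(2/\Delta)\log T$ coincides with the optimal regret of Lai and Robbins (1985). All our results are asymptotic for a fixed instance. We have not obtained finite-time bounds describing the transition as $\Delta\to0$.

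# Supplementary Materials

## A PROOFS: ATTACK STRATEGY WITHOUT TIES

Neither Algorithm 2 nor Algorithm 3 corrupts the target. Their corruptions are nonnegative, because counts and slots are nondecreasing. Almost surely, some finite $M$ bounds the absolute values of all pre-attack empirical means. Hence $\hat\mu_a(t)\le M$ for all $a$ and $t>K$.

**Lemma 2.** *Under either attack, the following hold almost surely.*

*(a) If $A_b(t)$ is bounded, then $N_b(t)=\Omega(\log t)$.*

*(b) Every arm is pulled infinitely often, $\hat\mu_K(t)\to\mu_K$, and $\nu_K(t)$ is bounded. Worse arms are flagged only finitely often.*

*(c) If all better and tied arms have $N_a(t)=o(t)$, then all worse arms have $N_b(t)=O(\log t)$, and the attack succeeds.*

*Proof.* (a) Here $\hat\mu_b$ is bounded, so (2) gives $p_b(t)\ge e^{-cN_b(t)}$ for some $c>0$. If $N_b(T)\le(\log T)/(2c)$, then $\sum_{t<T}p_b(t)\ge(T-K-1)/\sqrt T$. For large $T$ this contradicts Lemma 1(b).

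(b) An arm pulled finitely often would have bounded $A_b$, contradicting (a). The claims about the target follow from (a) and Lemma 1(a). A worse arm has $\limsup\hat\mu_b\le\mu_b<\mu_K$, while its flagging threshold tends to $\mu_K$.

(c) Let $b$ be worse. If $t$ is large and $N_b(t)\ge50\Delta_b^{-2}\log t$, Lemma 1(a) gives $\nu_b(t)\le\mu_K-|\Delta_b|/2$. So $b$ is pulled $O(\log T)$ times among the rounds $t\le T$ with $Z_{t,K}\ge0$. There are $T/2+o(T)$ such rounds, whence $N_K(T)\ge T/2-o(T)$. It follows that $\nu_K(t)\to\mu_K$, and the same argument now applies to all rounds. ∎

For the rest of this appendix, run Algorithm 2 on an instance without ties. Each better arm is hit infinitely often. Otherwise its corruption would be bounded, so it would be flagged in all large rounds, and all its late pulls would be hits.

**Lemma 3.** *Let $s<s'$ be consecutive hits of a better arm $a$. Let $j$ be the slot used at $s$, let $A=A_a(s+1)$, and let $u$ be the first pull of $a$ after $s$. Almost surely, as $s\to\infty$:*

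*(a) $\hat\mu_a(t)\to-\infty$ uniformly for $s<t\le u$;*

*(b) $N_a(s')\sim A/\Delta_a=o(L_j)$;*

*(c) $\log t\sim L_j$ uniformly on the window $[u,s']$, and the hit at $s'$ uses slot $j+m$.*

*Proof.* Write $n=N_a(s)$ and $L=L_j$, so that $A=\sqrt{2nL}$. The slot rule gives $n+\log s=o(L)$. Thus $n=o(A)$ and $A=o(L)$. Part (a) follows from $\hat\mu_a(t)\le M-A/(n+1)$.

For $s<t\le s'$, equation (1) gives
$$\hat\mu_a(t)-\hat\mu_K(t)-N_a(t)^{-1/3}=\Delta_a-A/N_a(t)+o(1).$$
For fixed $\varepsilon>0$, the arm is therefore unflagged while $N_a\le(1-\varepsilon)A/\Delta_a$, and flagged once $N_a\ge(1+\varepsilon)A/\Delta_a$. Since $s'$ is its first flagged pull after $s$, (b) follows.

At round $u$ we have $\nu_a(u)\ge\nu_K(u)\ge-O(1)$. By Lemma 1(a),
$$\frac A{n+1}\le O(1)+(1+o(1))\sqrt{\frac{2\log u}{n+1}} .$$
Both $n$ and the left side tend to infinity, so $\log u\ge(1-o(1))L$.

In the other direction, for $s<t\le s'$,
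$$\sqrt{N_a(t)}\,(M-\hat\mu_a(t))\le2M\sqrt{N_a(s')}+A/\sqrt n=(1+o(1))\sqrt{2L}.$$
By (2), $p_a(t)\ge e^{-(1+o(1))L}$ throughout this interval. Lemma 1(b) and part (b) give $\sum_{t\le s'}p_a(t)\le L$. Hence $s'-s\le e^{(1+o(1))L}$. Since $\log s=o(L)$, we obtain $\log s'\le(1+o(1))L$.

Finally, $N_a(s')+\log s'\sim L_j$. This eventually exceeds $\sqrt{L_{j-1}L_j}$ and is less than $\sqrt{L_{j+m-1}L_{j+m}}$. So the next slot is $j+m$. ∎

Parts (b) and (c) give $N_a(t)=o(\log t)$ inside the windows. There are no pulls between windows, so this holds for all $t$. By Lemma 2(c), the attack succeeds with $O(\log T)$ non-target pulls.

Set $c_j=2/\Delta_a$ if $j\equiv a\pmod m$ for a better arm $a$, and $c_j=0$ otherwise. Define
$$F_\varepsilon(T)=(1+\varepsilon)\,\kappa\sum_{j\ge1:\ L_j\le(1+\varepsilon)\log T}c_jL_j .$$

**Lemma 4.** *For every $\varepsilon>0$, almost surely $\sup_T\,(C(T)-F_\varepsilon(T))<\infty$.*

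*Proof.* We first show that only finitely many attempts miss. Distinct arms use distinct slots, so by Lemma 3(c) their windows are eventually disjoint.

Suppose $a$ is flagged in a large round $t$. Then $a$ is better, and $t$ lies in one of its windows by Lemma 3(a). Every other better arm is between windows. Such an arm is unflagged, has empirical mean below $\hat\mu_K(t)$, and is not pulled at $t$.

The remaining arms $b$ are the target and the worse arms. They satisfy
$$\hat\mu_b\le\hat\mu_K\le\hat\mu_a-N_a^{-1/3}.$$
They also satisfy $N_b\ge N_a$, by Lemma 2(a) and $N_a=o(\log t)$. Thus $p_a(t)\ge2^{-K}$ by (2), and $p_b(t)\le\exp(-N_a(t)^{1/3}/4)$ by (3). The conditional probability of pulling one of these arms is at most
$$K2^K\,p_a(t)\exp(-N_a(t)^{1/3}/4).$$
The sum of this expression over all $t>K$ has expectation at most $K2^K\sum_ne^{-n^{1/3}/4}$, which is finite. By Lemma 1(c), all but finitely many rounds with a flag are hits of the unique flagged arm.

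It remains to bound the cost of the hits. Fix a better arm $a$. Every large $j\equiv a\pmod m$ has exactly one window with $\log t\sim L_j$. Let $D_j$ be the value of $A_a$ after the hit that ends this window. That hit costs at most $D_j$, and Lemma 3 gives
$$D_j^2\sim\frac{2D_{j-m}L_{j+m}}{\Delta_a}.$$
For $\rho_j=\Delta_aD_j/(2L_j)$ this reads
$$\log\rho_j=\tfrac12\log\rho_{j-m}+\tfrac12\log\kappa+o(1).$$
Therefore $\rho_j\to\kappa$, that is, $D_j\sim\kappa c_jL_j$. Summing over the hits up to time $T$ proves the lemma. ∎

*Proof of Theorem 1.* The schedule $L_j=j!$ has $\kappa=1$ and $\sum_{i\le j}L_i\sim L_j$. Hence $F_\varepsilon(T)\le((1+\varepsilon)^2+o(1))(2/\Delta)\log T$. Apply Lemma 4 and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* For every value of $U$, the schedule $L_j=\exp((j+U)^2/(4m^2))$ has $\kappa=\sqrt e$. By Lemma 4 there is a deterministic $B\ge0$ such that, with probability at least $1-\delta$, we have $C(t)\le B+F_\varepsilon(t)$ for all $t$.

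Stop the attack permanently just before it would violate this inequality. The stopped attack succeeds with probability at least $1-\delta$, and $\mathbb E\,C(T)\le B+\mathbb E\,F_\varepsilon(T)$.

As $j$ runs through one residue class modulo $m$, the variables $(j+U)/m$ are uniform on consecutive unit intervals. So, as $y\to\infty$,
$$\mathbb E\sum_{j\equiv a}L_j\mathbf 1\{L_j\le y\}\le\int_0^{2\sqrt{\log y}}e^{v^2/4}\,dv\sim\frac y{\sqrt{\log y}} .$$
Thus $\mathbb E\,F_\varepsilon(T)\le((1+\varepsilon)^2+o(1))\sqrt e\,\Lambda\,h(T)$. Rescaling $\varepsilon$ finishes the proof. ∎

## B PROOFS: ATTACK STRATEGY WITH TIES

*Proof of Theorem 3.* Let $a$ be better or tied. By (1) and Lemma 1(a), for large $t$,
$$\hat\mu_K-\hat\mu_a\le A_a/N_a+\tfrac12w(N_a)+w(N_K).$$
So $a$ is flagged in every large round with $N_a\ge A_a^2$. In particular, it is hit infinitely often.

Let $s<s'$ be large consecutive hits, with $n=N_a(s)$ and $n'=N_a(s')$. Between them $A_a=n\log n$, so $n'\le(n\log n)^2+1$. Flagging requires $A_a/N_a=O(1)$, so $n'\ge2n$. At the first pull $u$ after $s$, boundedness of $\nu_K$ gives
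$$\frac{n\log n}{n+1}\le O(1)+O\Big(\sqrt{\frac{\log u}{n}}\Big),$$
and hence $n\le\log u$.

Thus $N_a(t)\le(\log t)^{2+o(1)}$ on $[u,s']$. There are no pulls between these intervals, so the bound holds for all $t$. Since the count at least doubles between hits, there are $O(\log\log T)$ hits by time $T$. By Lemma 2(c), the attack succeeds.

Now consider a large round with a flag, and let $a$ be the flagged arm of highest empirical mean. It is better or tied. All unflagged non-target arms have empirical means below $\hat\mu_K$, so
$$\max_b\hat\mu_b-\hat\mu_a\le w(N_a)+w(N_K)\le2w(N_a).$$
By (2), the conditional probability of a hit is at least
$$2^{1-K}Q\big(2(\log N_a)^{1/3}\big)\ge\exp\big(-O((\log\log t)^{2/3})\big).$$
Lemma 1(b) now shows that at most $(\log T)^{o(1)}$ rounds up to $T$ contain a flag. Each costs at most $(\log T)^{2+o(1)}$. ∎

## C PROOFS: LOWER BOUNDS

Lemmas 5 and 6 hold almost surely on the event
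$$\mathcal S_0=\mathcal S\cap\{C(t)\le(\log t)^3\text{ for all large }t\}.$$
Fix a better or tied arm $a$, and write $N,A,p$ for $N_a,A_a,p_a$.

Let $G$ be the set of rounds $t>K$ in which the target has the largest empirical mean. Outside $G$, a non-target arm is pulled with conditional probability at least $1/2$. By Lemma 1(b), $G$ has density one on $\mathcal S$. Define
$$z(t)=\sqrt N(\hat\mu_K-\hat\mu_a)=\frac{A-\Delta_aN-W_a(N)}{\sqrt N}+\sqrt N\,\frac{W_K(N_K)-A_K}{N_K}.\tag{4}$$
By (2), $p(t)\ge2^{1-K}Q(z(t))$ for $t\in G$.

**Lemma 5.** *$N(t)\le(\log t)^7$ for all large $t$.*

*Proof.* Suppose $N(T)>(\log T)^7$ for a sufficiently large $T$. For $T\le t<2T$, equation (4) and Lemma 1(a) give $z(t)\le O(\sqrt{\log\log T})$. So $p(t)\ge T^{-o(1)}$ on $G\cap[T,2T)$, and Lemma 1(b) gives $N(2T)\ge T^{3/4}$. Repeating at $2T,4T,\dots$ shows that $N(t)\ge\sqrt t$ for all large $t$. We show that this is incompatible with success.

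Let $E_{T,B}$ be the event that
$$|W_b(n)|\le\sqrt n\,\Big(B+\tfrac12\sqrt{\log(T/n)}\Big)\qquad\text{for all }1\le n\le T,\ b\in\{a,K\}.$$
Apply the maximal subgaussian inequality to each block $T2^{-i-1}<n\le T2^{-i}$. This gives
$$\Pr[E_{T,B}^c]\le4\sum_{i\ge0}\exp\Big(-\frac{B^2+(i\log2)/4}{4\sigma^2}\Big),$$
which tends to zero as $B\to\infty$, uniformly in $T$. Since $\Pr[E_{T,B}\text{ for infinitely many }T]\ge\inf_T\Pr[E_{T,B}]$, almost surely there is a $B$ for which $E_{T,B}$ occurs infinitely often.

Take such a $B$ and a large such $T$. For $t\in G\cap(T/2,T]$ we have $N_K(t)\ge T/3$. Hence (4) gives $z(t)\le O(1)+\frac12\sqrt{\log(T/N(t))}$. Therefore, with $c>0$ independent of $T$,
$$p(t)\ge c\sqrt{N(t)/T}\ge t^{-1/2}.$$

The martingale differences
$$Y_t=\Big(\frac{\mathbf 1\{a_t=a\}}{p(t)}-1\Big)\mathbf 1\{t\in G,\ p(t)\ge t^{-1/2}\}$$
satisfy $\mathbb E\,Y_t^2\le\sqrt t$. So $\sum_tY_t/t$ converges almost surely, and Kronecker's lemma gives $\sum_{t\le T}Y_t=o(T)$. Along our infinitely many $T$,
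$$\frac T2-o(T)=\sum_{t\in G\cap(T/2,T]}\frac{\mathbf 1\{a_t=a\}}{p(t)}\le\frac1c\sum_{n=1}^{N(T)}\sqrt{\frac Tn}\le\frac2c\sqrt{TN(T)}.$$
The right side is $o(T)$ on $\mathcal S$, a contradiction. ∎

**Lemma 6.** *There are rounds $t_1<t_2<\cdots$ such that $x_j=A(t_j+1)$ is positive, increases strictly to infinity, and satisfies*
$$\log t_{j+1}\le\begin{cases}(1+o(1))\,\dfrac{\Delta_a\,x_j^2}{2x_{j-1}}&\text{if }\Delta_a>0,\\[2ex] x_j^2\big/x_{j-1}^{\,2-o(1)}&\text{if }\Delta_a=0.\end{cases}$$

*Proof.* By (4) and Lemma 1(a),
$$z(t)=\frac{A(t)-\Delta_aN(t)}{\sqrt{N(t)}}+O(\sqrt{\log\log t}).\tag{5}$$

*Step 1: corruption lands only after the arm has recovered.* Call $t>K$ a *catch* if $a_t=a$ and $p(t)\ge(\log t)^{-4}$. Grouping rounds by $2^i\le\log t<2^{i+1}$ shows that $\sum_{t>K}\|\alpha_t\|_\infty(\log t)^{-4}<\infty$. Since $\alpha_t$ is $\mathcal F_t$-measurable, Lemma 1(c) gives
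$$\sum_{t>K}|\alpha_{t,a}|\,\mathbf 1\{a_t=a,\ p(t)<(\log t)^{-4}\}<\infty .$$
So $A$ changes by only $O(1)$ between catches. At a large catch we have $N\le N_K$, so (3) implies $z(t)\le O(\sqrt{\log\log t})$. By (5), at every large catch,
$$A(t)\le\Delta_aN(t)+O\big(\sqrt{N(t)\log\log t}\big).\tag{6}$$

*Step 2: the corruption must keep growing.* Lemmas 5 and 1(b) give $\sum_{t\le T}p(t)=O((\log T)^7)$. So for every large $T$, some $t\in G\cap(T/2,T]$ has $p(t)\le T^{-1+o(1)}$. At that round $z(t)\ge(1-o(1))\sqrt{2\log T}$, and (5) gives
$$A(t)\ge(1-o(1))\sqrt{2N(t)\log T}.\tag{7}$$
In particular $A$ is unbounded, so there are infinitely many catches $e_1<e_2<\cdots$. Put
$$\ell_k=\frac{\max\{A(e_k+1),0\}^2}{2N(e_k)} .$$
Apply (7) with $T=e_k$ large. The round it supplies lies in $(e_i,e_{i+1}]$ for some $i<k$. There $A(t)=A(e_i+1)+O(1)$ and $N(t)\ge N(e_i)$. Hence
$$\log e_k\le(1+o(1))\max_{i<k}\ell_i.\tag{8}$$

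*Step 3: pass to records.* By (8), $(\ell_k)$ is unbounded. Let $t_1<t_2<\cdots$ be the catches at which $\ell_k$ is positive and exceeds all earlier values, and put $n_j=N(t_j)$. Both $n_j$ and $x_j^2/(2n_j)$ increase strictly to infinity, so $x_j$ does too. By (8),
$$\log t_{j+1}\le(1+o(1))\frac{x_j^2}{2n_j}.\tag{9}$$

The first catch after $t_j$ occurs no later than $t_{j+1}$, and at that catch $A=x_j+O(1)$. Also $\log\log t_{j+1}=O(\log x_j)$ by (9). Therefore (6) gives
$$x_j\le\Delta_an_{j+1}+O\big(\sqrt{n_{j+1}\log x_j}\big).$$
If $\Delta_a>0$, this implies $n_{j+1}\ge(1-o(1))x_j/\Delta_a$. If $\Delta_a=0$, it implies $n_{j+1}\ge x_j^{2-o(1)}$. Shift the index by one and substitute into (9). ∎

*Proof of Theorem 4.* Take $a$ with $\Delta_a=\Delta$. Consider a successful path on which $C(T)\le c\log T$ for all large $T$, with $0<c<2/\Delta$. This path lies in $\mathcal S_0$, and $x_{j+1}\le C(t_{j+1})$. Outside a null set, Lemma 6 gives
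$$\frac{x_{j+1}}{x_j}\le\Big(\frac{c\Delta}2+o(1)\Big)\frac{x_j}{x_{j-1}} .$$
Then $x_{j+1}/x_j\to0$, contradicting $x_{j+1}>x_j$. ∎

*Proof of Theorem 6.* Take a tied arm. Consider a successful path on which $C(T)\le(\log T)^\gamma$ for all large $T$, with $0<\gamma<2$. For large $j$, the ratio $r_j=\log x_{j+1}/\log x_j$ exceeds $1$. Outside a null set, Lemma 6 and the inequality $1-1/r\le r/4$ give
$$r_j\le2\gamma\Big(1-\frac1{r_{j-1}}\Big)+o(1)\le\Big(\frac\gamma2+o(1)\Big)r_{j-1}.$$
So $r_j\to0$, a contradiction. ∎

Theorem 5 needs one deterministic inequality.

**Lemma 7.** *Let $0<\xi_0<\xi_1<\cdots$ tend to infinity, with $\xi_{j+1}\sim\xi_j$. Put $y_j=\xi_{j+1}-\xi_j$ and $v_j=(e^{y_j}-1)e^{-y_{j-1}}$. Then*
$$\sum_{1\le j<J}\frac{v_j}{\sqrt{\xi_j}}\ge(\sqrt e-o(1))\log\xi_J .$$

*Proof.* Fix $R\ge1$. Put $\theta=(1-e^{-R})\sqrt e$ and $\bar y_j=\max\{y_j,R\}$. Let $g_j=\theta/2$ if $y_j\ge R$, and $g_j=e^{-R}y_j$ otherwise. We claim that
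$$v_j\ge g_j+\theta(\bar y_j-\bar y_{j-1}).\tag{10}$$
If $y_j\ge R$, this follows from $v_j\ge(1-e^{-R})e^{\bar y_j-\bar y_{j-1}}$ and the tangent bound $e^b\ge\sqrt e\,(\frac12+b)$. If $y_j<R$, put $\beta=\bar y_{j-1}-R\ge0$. Then $v_j\ge g_je^{-\beta}\ge g_j-\theta\beta$, because $g_j\le1/e\le\theta$.

Multiply (10) by $\xi_j^{-1/2}$ and sum by parts. The final boundary term is nonnegative, and $\xi_j^{-1/2}-\xi_{j+1}^{-1/2}\ge y_j/(2\xi_{j+1}^{3/2})$. Therefore
$$\sum_{1\le j<J}\frac{v_j}{\sqrt{\xi_j}}\ge\sum_{1\le j<J}\Big(\frac{g_j}{\xi_{j+1}^{1/2}}+\frac{\theta y_j^2}{2\xi_{j+1}^{3/2}}\Big)-O(1).$$
For large $j$, the summand on the right is at least $\theta y_j/\xi_{j+1}$. When $y_j\ge R$, this is the AM–GM inequality. When $y_j<R$, the first term suffices once $\sqrt{\xi_{j+1}}\ge\theta e^R$.

Finally, $\sum_{j<J}y_j/\xi_{j+1}\sim\log\xi_J$, because $\xi_{j+1}\sim\xi_j$. Let $R\to\infty$. ∎

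*Proof of Theorem 5.* We may assume that $c=\limsup\mathbb E\,C(T)/h(T)$ is finite. Apply Markov's inequality at the times $\exp(2^i)$. By Borel–Cantelli and monotonicity of $C$, almost surely
$$C(T)\le\log T\,(\log\log T)^2\quad\text{for all large }T.\tag{11}$$
So $\mathcal S$ and $\mathcal S_0$ differ by a null set.

Let $C_a(T)=\sum_{t\le T:\,a_t=a}|\alpha_{t,a}|$, so that $\sum_aC_a\le C$. Define
$$I_a(H)=\int_1^HC_a\big(\exp(e^s)\big)\,\frac{e^{-s}}{\sqrt s}\,ds .$$
Then $\sum_a\mathbb E\,I_a(H)\le(c+o(1))\log H$. By Fatou's lemma, it suffices to show that each better arm satisfies
$$\liminf_{H\to\infty}\frac{I_a(H)}{\log H}\ge\frac{2\sqrt e}{\Delta_a}\quad\text{almost surely on }\mathcal S.\tag{12}$$

Fix $\varepsilon\in(0,1)$. Take the sequence from Lemma 6, discarding finitely many terms as needed. Put $\xi_j=\log x_j$, define $y_j$ and $v_j$ as in Lemma 7, and set
$$s_j=\xi_j+y_{j-1}+\log\frac{(1+\varepsilon)\Delta_a}2 .$$
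Lemma 6 says that $\log\log t_{j+1}\le s_j$.

We first check that $s_j\sim\xi_j\sim\xi_{j+1}$. By (11), $\xi_{j+1}\le s_j+2\log s_j$. Since $s_j\le2\xi_j+O(1)$, this gives $y_j\le y_{j-1}+O(\log\xi_j)$. So for every fixed $r$ and all large $j$,
$$\xi_j\ge y_{j-1}+\dots+y_{j-r}\ge ry_j-O(r^2\log\xi_j).$$
Thus $y_j=o(\xi_j)$, as required.

Since $C_a(T)\ge x_{j+1}$ whenever $T\ge t_{j+1}$,
$$C_a\big(\exp(e^s)\big)\ge\sum_{j\ge1}(x_{j+1}-x_j)\,\mathbf 1\{s\ge s_j\}.$$
Let $J$ be the first index with $s_J>H/2$. For $1\le j<J$, after discarding enough initial terms,
$$\int_{s_j}^He^{-s}s^{-1/2}\,ds\ge\int_{s_j}^{2s_j}e^{-s}s^{-1/2}\,ds\ge(1-\varepsilon)e^{-s_j}\xi_j^{-1/2}.$$
Moreover $(x_{j+1}-x_j)e^{-s_j}=2v_j/((1+\varepsilon)\Delta_a)$. Hence Lemma 7 gives
$$I_a(H)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac2{\Delta_a}\sum_{1\le j<J}\frac{v_j}{\sqrt{\xi_j}}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac2{\Delta_a}\,(\sqrt e-o(1))\log\xi_J .$$
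Since $\xi_J\sim s_J>H/2$, letting $\varepsilon\to0$ proves (12). ∎
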